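# Proximity for Discrete 2-convex Functions without Hereditary Orientation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujishige and Tardella obtained parallelogram inequalities and the proximity bound $n(k-1)$, for scaling factor $k$, for discrete 2-convex functions on $\mathbb Z^n$ with a locally hereditary orientation. We extend their proximity theorem to every integrally convex function $f$, and hence to every discrete 2-convex function. The bound is $\nu(f)(k-1)$, where $\nu(f)$ equals $n$ in the hereditary case, is polynomially bounded in $n$ if the orientation takes a bounded number of values, and never exceeds $2^{n-1}$. The best previously published bound for general discrete 2-convex or integrally convex functions is superexponential in $n$. Our proof rests on a relaxed parallelogram inequality valid for all integrally convex functions. We also give discrete 2-convex functions with proximity distance $\lfloor (n+1)^2/4\rfloor(k-1)$, so the bound $2^{n-1}(k-1)$ is exact for $n\le 3$.

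**Keywords:** Discrete 2-convexity, integrally convex functions, parallelogram inequality, scaling, proximity

**MSC:** 90C27 · 90C25

## 1. Introduction

A convex function on $\mathbb Z^n$ is often minimized by first examining it on a coarser lattice. For an integer $k\ge2$ one forms the scaled function $f^k(x)=f(kx)$ and finds a point $\hat x\in\operatorname{dom}(f^k)$ with

$$f^k(\hat x)\le f^k(\hat x+d)\qquad(\forall d\in\{0,\pm1\}^n).\tag{1.1}$$

A *proximity theorem* bounds the $\ell_\infty$-distance from $k\hat x$ to a nearest minimizer of $f$.

The bound $n(k-1)$ is known for L$^\natural$- and M$^\natural$-convex functions (see [6]), for discrete midpoint convex functions [5], and for directed discrete midpoint convex functions [9]. Fujishige and Tardella [2] studied such classes within the framework of *discrete 2-convexity*, in which the midpoint of two lattice points is rounded according to a sign vector, called an orientation. They proved parallelogram inequalities, scalability, and the bound $n(k-1)$ when the orientation is *locally hereditary* [2, Theorems 6.4, 6.7, and 6.8].

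Without that assumption, the best published estimate known to us is the one of Moriguchi, Murota, Tamura, and Tardella for integrally convex functions [4, Theorem 5.1] (see also the survey [8]). It has the form $\beta_n(k-1)$, with a superexponential coefficient $\beta_n\le (n+1)!/2^{n-1}$. The same paper gives the lower bound $(n-2)^2(k-1)/4$ for even $n\ge4$, and an example with distance $4$ for $n=3$ and $k=2$.

We prove that, for every integrally convex $f$, condition (1.1) implies the existence of a minimizer $x^*$ with

$$\|k\hat x-x^*\|_\infty\ \le\ \nu(f)(k-1)\ \le\ 2^{n-1}(k-1).\tag{1.2}$$

The number $\nu(f)$ measures how far the coordinates can be grouped into blocks that are rounded consistently. A locally hereditary orientation gives $\nu(f)=n$, so (1.2) contains the proximity theorem of [2]. At the other extreme, (1.2) replaces the superexponential bound of [4] by a single exponential one.

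The proofs in [2, 5, 9] decompose the difference of two points into at most $n$ directions. We decompose only one block of coordinates at a time, after minimizing over the coordinates not yet treated. Different directions may then be completed in unrelated ways, and no consistency between blocks is needed.

Section 2 fixes the terminology. Section 3 introduces $\nu(f)$ and estimates it. The parallelogram inequalities are proved in Section 4 and the proximity results in Section 5. Section 6 discusses their limits.

## 2. Definitions

We consider functions $f:\mathbb Z^n\to\mathbb R\cup\{+\infty\}$ for which $\operatorname{dom}(f)=\{x\mid f(x)<+\infty\}$ is nonempty. Put $[n]=\{1,\dots,n\}$. The characteristic vector of a set $A$ is $\chi_A$, and $\chi_i=\chi_{\{i\}}$. We write $\operatorname{Box}(x,y)$ for the set of integer points in the smallest box containing $x$ and $y$.

### 2.1. Integral convexity

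For $p\in\mathbb R^n$ let

$$N(p)=\{u\in\mathbb Z^n\mid |u(i)-p(i)|<1\ \ (\forall i\in[n])\}.$$

Let $\tilde f(p)$ be the least expected value of $f$ under a probability distribution on $N(p)$ with mean $p$. The function $f$ is *integrally convex* [1] if $\tilde f$ is convex. We use the following immediate consequence.

**(I)** If $w,z\in\operatorname{dom}(f)$, $0\le\theta\le1$, and $p=\theta w+(1-\theta)z$, then there is a probability distribution $(\lambda_u)$ on $N(p)\cap\operatorname{dom}(f)$ with mean $p$ such that

$$\sum_u\lambda_uf(u)\le\theta f(w)+(1-\theta)f(z).$$

Taking $p$ integral shows that $f$ is convex along every lattice line.

### 2.2. Discrete 2-convexity

The notions in this subsection come from [2]. For $\alpha\in\mathbb R$ set $\lceil\alpha\rceil^+=\lfloor\alpha\rfloor^-=\lceil\alpha\rceil$ and $\lceil\alpha\rceil^-=\lfloor\alpha\rfloor^+=\lfloor\alpha\rfloor$. For a sign vector these operations act componentwise.

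A function $f$ is *discrete 2-convex* if each pair $w,z\in\operatorname{dom}(f)$ with $\|w-z\|_\infty\ge2$ has a sign vector $\sigma=\sigma_{(w,z)}\in\{+,-\}^n$ such that

$$f(w)+f(z)\ge f(\lceil\tfrac12(w+z)\rceil^\sigma)+f(\lfloor\tfrac12(w+z)\rfloor^\sigma).\tag{2.1}$$

A choice of these vectors is an *orientation* of $f$. Replacing $\sigma$ by $-\sigma$ does not change (2.1). Every discrete 2-convex function is integrally convex ([2]; this follows from [5, Theorem A.1]).

We state the locally hereditary property in the weaker of the two forms allowed in [2].

**(H)** Let $x,y\in\operatorname{dom}(f)$ and $w,z\in\operatorname{Box}(x,y)\cap\operatorname{dom}(f)$ with $\|w-z\|_\infty\ge2$. If every component of $w-z$ lies between $0$ and the corresponding component of $x-y$, then $\sigma_{(w,z)}(i)=\sigma_{(x,y)}(i)$ whenever $w(i)\ne z(i)$.

The *HRD2-convex functions* of [2] have an orientation satisfying (H).

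## 3. Coherent Blocks of Coordinates

Let $f$ be integrally convex. Take distinct $x,y\in\operatorname{dom}(f)$ and an index $h$ with $|x(h)-y(h)|=\|x-y\|_\infty$, which we call a *leading index*. By a translation, reflections of coordinates, and addition of a constant, we arrange that

$$y=\mathbf 0,\qquad x\ge\mathbf 0,\qquad x(h)=\|x\|_\infty,\qquad f(\mathbf 0)=0.\tag{3.1}$$

These operations preserve the properties in Section 2. Reflecting coordinate $i$ reverses the $i$th sign of every orientation vector.

Under (3.1), call a set $B\subseteq[n]\setminus\{h\}$ *coherent* for $(x,y,h)$ if some $\tau\in\{+,-\}^B$ has the following property.

**(C)** Suppose that $w,z\in\operatorname{Box}(x,\mathbf 0)\cap\operatorname{dom}(f)$ satisfy $w(h)-z(h)=2$ and $0\le w(i)-z(i)\le2$ for all $i\in B$. Put $p=\frac12(w+z)$. Then there are $u,v\in N(p)$ with

$$f(w)+f(z)\ge f(u)+f(v),\qquad u(i)=\lceil p(i)\rceil^{\tau(i)},\quad v(i)=\lfloor p(i)\rfloor^{\tau(i)}\quad(i\in B).$$

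We do not require $u+v=w+z$ outside $B$.

Define $\nu(f)$ to be the least number $\nu$ such that every ordered pair of distinct $x,y\in\operatorname{dom}(f)$ has a leading index $h$ and a partition $\mathcal B$ of $[n]\setminus\{h\}$ into coherent sets with

$$\prod_{B\in\mathcal B}(|B|+1)\le\nu.\tag{3.2}$$

If $\operatorname{dom}(f)$ is a single point, put $\nu(f)=n$.

**Lemma 3.1:** *If $f$ is integrally convex, then every singleton in $[n]\setminus\{h\}$ is coherent. Consequently $n\le\nu(f)\le2^{n-1}$.*

*Proof.* Let $B=\{i\}$, take $w,z,p$ as in (C), and apply (I) with $\theta=\frac12$. If $p(i)$ is an integer, let $u=v$ minimize $f$ on the support of the distribution.

Otherwise the $i$th coordinate takes each of the values $\lceil p(i)\rceil$ and $\lfloor p(i)\rfloor$ with probability $\frac12$. Let $u$ and $v$ minimize $f$ on the two corresponding parts of the support. In both cases (C) holds with $\tau(i)=+$.

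The partition into singletons gives the upper bound. The lower bound follows from $\prod(|B|+1)\ge1+\sum|B|=n$. □

**Lemma 3.2:** *If $f$ is discrete 2-convex with an orientation satisfying* (H), *then $\nu(f)=n$.*

*Proof.* Assume (3.1) and let $B=[n]\setminus\{h\}$. If $x(h)=1$, then (C) is vacuous. Otherwise every pair in (C) satisfies $\mathbf 0\le w-z\le x$. By (H) and (2.1), condition (C) holds with $\tau$ equal to the restriction of $\sigma_{(x,\mathbf 0)}$ to $B$. □

There are also intermediate cases. Given an orientation, call $P\subseteq[n]$ *rigid* if one of the following holds.

- **(R1)** There is $\tau\in\{+,-\}^P$ such that the restriction of each $\sigma_{(w,z)}$ to $P$ is $\tau$ or $-\tau$.
- **(R2)** For each pair $(w,z)$, one of $\sigma_{(w,z)}$ and $-\sigma_{(w,z)}$ agrees with the sign of $w(i)-z(i)$ at all $i\in P$ with $w(i)\ne z(i)$.

Thus the coordinates in $P$ follow either a fixed rounding rule or the directed rule of [9]. The relative signs of different rigid sets may depend on $(w,z)$ in an arbitrary way.

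**Lemma 3.3:** *Let $f$ be discrete 2-convex. If $[n]$ can be partitioned into at most $c$ rigid sets for some orientation of $f$, then*

$$\nu(f)\le\Bigl(1+\frac{n-1}{c}\Bigr)^c.$$

*If the orientation takes at most $r$ distinct values, this holds with $c=2^{r-1}$.*

*Proof.* Rigidity is preserved by the normalization (3.1). If $P$ is rigid, then $P\setminus\{h\}$ is coherent: use the given $\tau$ in case (R1) and the all-plus vector in case (R2). The sizes of these sets add up to $n-1$, so the inequality of arithmetic and geometric means gives the bound.

If the values of the orientation are $\sigma_1,\dots,\sigma_r$, group the indices $i$ according to $(\sigma_1(i)\sigma_l(i)\mid 2\le l\le r)$. There are at most $2^{r-1}$ groups, and each satisfies (R1). □

## 4. Parallelogram Inequalities for Integrally Convex Functions

In Sections 4.1 and 4.2, $f$ is integrally convex and $x,y,h$ satisfy (3.1).

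### 4.1. Marginal functions

For disjoint $A,Z\subseteq[n]$ with $h\in A$, let $K(A,Z)$ be the set of $z\in\mathbb R^n$ such that

$$\mathbf 0\le z\le x,\qquad z(i)\le z(h)\ \ (i\in[n]),\qquad z(i)=z(h)\ \ (i\in A),\qquad z(i)=0\ \ (i\in Z).$$

We call $z(h)$ the *height* of $z$. The set $K(A,Z)$ is convex, and each of its nonempty sections at an integer height is a box with integer bounds. Hence

$$p\in K(A,Z),\ \ p(h)\in\mathbb Z\quad\Longrightarrow\quad N(p)\subseteq K(A,Z).\tag{4.1}$$

For an integer $t\ge0$ define

$$\varphi_{A,Z}(t)=\min\{f(z)\mid z\in K(A,Z)\cap\mathbb Z^n,\ z(h)=t\},$$

with $\min\emptyset=+\infty$. The only point of height zero is $\mathbf 0$, so $\varphi_{A,Z}(0)=0$. If $\varphi_{A,Z}(t)$ is finite, then (I) and (4.1) show that $\varphi_{A,Z}$ is finite on $\{0,\dots,t\}$.

Minimizing over some coordinates is known to preserve integral convexity [3], whereas imposing equations $z(i)=z(h)$ may destroy it. Property (4.1) is enough here, because we only round points of integer height.

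### 4.2. Splitting along a coherent block

The next lemma is the main step. The last part of its proof sums inequalities over unit squares, a technique used for parallelogram inequalities in [4, Proposition 3.3] and in [2, 5, 9].

**Lemma 4.1:** *Let $B$ be a coherent set disjoint from $A\cup Z$, and put $b=|B|$ and $\varphi=\varphi_{A,Z}$. Suppose that $\varphi(t)<+\infty$. Then there are distinct sets $E_0,\dots,E_b\subseteq B$ and nonnegative integers $\mu_0,\dots,\mu_b$ with sum $t$ such that the functions $\varphi_a=\varphi_{A\cup E_a,\,Z\cup(B\setminus E_a)}$ satisfy*

$$\sum_{a=0}^b\varphi_a(\mu_a)\le\varphi(t),\tag{4.2}$$

$$\varphi_a(\mu_a)-\varphi_a(\mu_a-s)\le\varphi(t)-\varphi(t-s)\qquad(0\le a\le b,\ \ s=0,\dots,\mu_a).\tag{4.3}$$

*All values in these inequalities are finite.*

*Proof.* Write $K=K(A,Z)$ and take $\tau$ from (C). Define a linear map $\pi:\mathbb Z^n\to\mathbb Z\times\mathbb Z^B$ by $\pi(z)=(z(h),\zeta)$, where

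$$\zeta(i)=\begin{cases}z(i)&\text{if }\tau(i)=+,\\ z(h)-z(i)&\text{if }\tau(i)=-.\end{cases}$$

Put

$$g(q)=\min\{f(z)\mid z\in K\cap\mathbb Z^n,\ \pi(z)=q\},\qquad e_X=(1,\chi_X)\quad(X\subseteq B).$$

Let $z^*$ attain $\varphi(t)$. Then $g(\pi(z^*))=\varphi(t)$.

**Step 1.** We claim that, for all $q$ and all $X,Y\subseteq B$,

$$g(q)+g(q+e_X+e_Y)\ge g(q+e_{X\cup Y})+g(q+e_{X\cap Y}).\tag{4.4}$$

We may assume that the left side is finite. Let $z$ and $w$ attain its first and second terms. Then $w(h)-z(h)=2$ and $w(i)-z(i)\in\{0,1,2\}$ for $i\in B$.

Take $u,v$ from (C). Both have height $z(h)+1$, and both lie in $K$ by (4.1). In the coordinates $\zeta$, the point $u$ rounds every component of the midpoint upward and $v$ rounds every component downward. Thus $\pi(u)=q+e_{X\cup Y}$ and $\pi(v)=q+e_{X\cap Y}$, which proves (4.4).

**Step 2.** Call a sequence $(X_1,\dots,X_t)$ of subsets of $B$ a *path* if $\sum_{l=1}^t e_{X_l}=\pi(z^*)$ and $g$ is finite at every initial partial sum. We show that a path exists.

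Suppose that $z\in K\cap\operatorname{dom}(f)$ has height $l<t$ and

$$0\le z^*(i)-z(i)\le t-l\qquad(i\in[n]).\tag{4.5}$$

This holds for $z=\mathbf 0$ when $t>0$. The point $p=z+(z^*-z)/(t-l)$ lies in $K$ and has height $l+1$. By (I) and (4.1), there is $z'\in N(p)\cap K\cap\operatorname{dom}(f)$.

We have $z'-z\in\{0,1\}^n$. Its $i$th component is $0$ if $z^*(i)-z(i)=0$, and is $1$ if $z^*(i)-z(i)=t-l$. Hence (4.5) holds for $z'$ and $l+1$. After $t$ repetitions we reach $z^*$. Each difference $\pi(z')-\pi(z)$ has the form $e_X$, so we have obtained a path.

**Step 3.** By (4.4), replacing two consecutive sets $(X,Y)$ of a path by $(X\cup Y,X\cap Y)$, or by $(X\cap Y,X\cup Y)$, gives another path.

Choose a path minimizing $\sum_l l|X_l|$. The first replacement decreases this sum by $|Y\setminus X|$, so

$$X_1\supseteq X_2\supseteq\dots\supseteq X_t.$$

Any two of these sets are comparable, and for comparable sets one of the two replacements is a transposition. Therefore every rearrangement of this sequence is a path.

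Let $Y_0\subset Y_1\subset\dots\subset Y_b$ be a maximal chain of subsets of $B$ containing all the $X_l$. Let $\mu_a$ be the number of occurrences of $Y_a$ in the path, and write $\mu=(\mu_0,\dots,\mu_b)$. By the rearrangement property,

$$\psi(\alpha)=g\Bigl(\sum_{a=0}^b\alpha_ae_{Y_a}\Bigr)$$

is finite for every integer vector $\alpha$ with $\mathbf 0\le\alpha\le\mu$.

**Step 4.** For $a\ne a'$ and $\mathbf 0\le\alpha\le\mu-\chi_a-\chi_{a'}$, inequality (4.4) gives

$$\psi(\alpha+\chi_a)-\psi(\alpha)\le\psi(\alpha+\chi_{a'}+\chi_a)-\psi(\alpha+\chi_{a'}).$$

Thus an increment of $\psi$ in one variable is nondecreasing in each of the other variables. Since $\psi(\mathbf 0)=0$, summation yields

$$\sum_a\psi(\mu_a\chi_a)\le\psi(\mu),\qquad \psi(\mu_a\chi_a)-\psi((\mu_a-s)\chi_a)\le\psi(\mu)-\psi(\mu-s\chi_a).\tag{4.6}$$

Let $E_a$ be the symmetric difference of $Y_a$ and $\{i\in B\mid\tau(i)=-\}$. The equation $\pi(z)=l\,e_{Y_a}$ says that $z$ equals $l$ on $E_a\cup\{h\}$ and vanishes on $B\setminus E_a$. Hence $\psi(l\chi_a)=\varphi_a(l)$. Moreover, $\psi(\mu)=\varphi(t)$ and $\psi(\mu-s\chi_a)\ge\varphi(t-s)$. Substituting these into (4.6) proves (4.2) and (4.3). □

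### 4.3. The parallelogram inequality

**Theorem 4.2 (Parallelogram Inequality):** *Let $f$ be integrally convex, and let $x,y\in\operatorname{dom}(f)$ with $m=\|x-y\|_\infty\ge1$. There are a set $D$ of nonzero $\{0,\pm1\}$-vectors and positive integers $\mu_d$ $(d\in D)$ such that*

$$|D|\le\nu(f),\qquad\sum_{d\in D}\mu_d=m,$$

*and the following hold.*

(a) *We have*

$$f(x)-f(y)\ge\sum_{d\in D}\bigl(f(y+\mu_dd)-f(y)\bigr).$$

(b) *For every $d\in D$ and every integer $s$ with $0\le s\le\mu_d$, there is $x'\in\operatorname{Box}(x,y)$ with $\|x'-y\|_\infty=m-s$ such that*

$$f(x)+f(y)\ge f(x')+f(y+sd).\tag{4.7}$$

*In addition, $|D|\le2^{\rho-1}$, where $\rho$ is the dimension of the affine hull of $\operatorname{dom}(f)$.*

*Proof.* Choose a leading index $h$ and a partition $\mathcal B$ satisfying (3.2) with $\nu=\nu(f)$, and assume (3.1). Put $\Phi=\varphi_{\{h\},\emptyset}$. Then $\Phi(m)\le f(x)<+\infty$.

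We build a tree of triples $(A,Z,t)$ with root $(\{h\},\emptyset,m)$, using one block $B\in\mathcal B$ at each level. The children of $(A,Z,t)$ are the triples

$$(A\cup E_a,\ Z\cup(B\setminus E_a),\ \mu_a)\qquad(\mu_a>0)$$

supplied by Lemma 4.1. The tree has at most $\prod_B(|B|+1)\le\nu(f)$ leaves. Their sets $A$ are distinct, and their third entries add up to $m$.

At a leaf $(A,Z,t)$ we have $A\cup Z=[n]$. Put $d=\chi_A$ and $\mu_d=t$, and let $D$ be the set of these vectors. Then $\varphi_{A,Z}(l)=f(ld)<+\infty$ for $0\le l\le\mu_d$. Applying (4.2) at every inner node gives

$$\sum_{d\in D}f(\mu_dd)\le\Phi(m)\le f(x),$$

which is (a).

Now let $0\le s\le\mu_d$. The third entry of every ancestor of the leaf is at least $s$, so (4.3) applies at every step between the leaf and the root. Together with the convexity of $l\mapsto f(ld)$, this gives

$$f(sd)-f(\mathbf 0)\ \le\ f(\mu_dd)-f((\mu_d-s)d)\ \le\ \Phi(m)-\Phi(m-s).$$

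Let $x'$ attain $\Phi(m-s)$. It belongs to $K(\{h\},\emptyset)$, so $\mathbf 0\le x'\le x$ and $\|x'\|_\infty=m-s$. The right side above is at most $f(x)-f(x')$, which proves (b).

Finally, $D$ lies in the linear span of $\operatorname{dom}(f)$, which has dimension $\rho$ under (3.1). The $h$th coordinate is not identically zero on this space. Hence some $\rho$ coordinates, including the $h$th, determine each of its vectors. Every $d\in D$ is a $\{0,1\}$-vector with $d(h)=1$, so $|D|\le2^{\rho-1}$. □

**Remark:** For HRD2-convex functions, [2, Theorem 6.4] provides a decomposition for which one can take $x'=x-sd$. Theorem 4.2 prescribes only the box containing $x'$ and its distance from $y$. This relaxed form holds without (H), and it suffices for proximity.

## 5. Proximity Results

### 5.1. Upper bounds

The passage from a parallelogram inequality to proximity follows the pigeonhole argument of [2, 9].

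**Theorem 5.1 (Proximity):** *Let $f:\mathbb Z^n\to\mathbb R\cup\{+\infty\}$ be integrally convex, let $k\ge2$ be an integer, and let $\hat x\in\operatorname{dom}(f^k)$ satisfy* (1.1). *Then $f$ has a minimizer $x^*$ with*

$$\|k\hat x-x^*\|_\infty\le\nu(f)(k-1).$$

*The coefficient $\nu(f)$ may be replaced by*

1. *$2^{n-1}$, with no further assumption;*
2. *$n$, if $f$ is discrete 2-convex with an orientation satisfying* (H);
3. *$(1+(n-1)/c)^c$, if $f$ is discrete 2-convex and $[n]$ can be partitioned into at most $c$ rigid sets;*
4. *$2^{\rho-1}$, if the affine hull of $\operatorname{dom}(f)$ has dimension $\rho\ge1$.*

*Proof.* Put $y=k\hat x$. Suppose that $x\in\operatorname{dom}(f)$ and $\|x-y\|_\infty>\nu(f)(k-1)$. In Theorem 4.2 some $d\in D$ must have $\mu_d\ge k$. Taking $s=k$ in (4.7) and using (1.1), we get a point $x'$ with

$$f(x')\le f(x)+f(y)-f(y+kd)\le f(x),\qquad \|x'-y\|_\infty=\|x-y\|_\infty-k.$$

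By repetition, every point of $\operatorname{dom}(f)$ can be replaced, without increasing $f$, by a point within distance $\nu(f)(k-1)$ of $y$. There are finitely many such points, and the best of them minimizes $f$.

Items 1–3 follow from Lemmas 3.1–3.3. For item 4, use $|D|\le2^{\rho-1}$ in the same argument. □

For example, suppose that a discrete 2-convex function uses only two sign vectors, switching between them in any manner. By Lemma 3.3 it has the proximity bound $\frac14(n+1)^2(k-1)$.

Part (a) of Theorem 4.2 gives a corresponding guarantee for function values.

**Corollary 5.2:** *Let $f$ be integrally convex and attain its minimum $f_{\min}$. For every $y\in\operatorname{dom}(f)$ there are $d\in\{0,\pm1\}^n$ and an integer $s\ge0$ such that*

$$f(y+sd)-f_{\min}\le\Bigl(1-\frac1{\nu(f)}\Bigr)\bigl(f(y)-f_{\min}\bigr).$$

*Proof.* If $y$ is a minimizer, take $s=0$. Otherwise apply Theorem 4.2(a) with $x$ a minimizer. The numbers $f(y)-f(y+\mu_dd)$ add up to at least $f(y)-f_{\min}$, and there are at most $\nu(f)$ of them. □

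### 5.2. A lower bound

The next example shows that $n(k-1)$ is not a valid bound for general discrete 2-convex functions in any dimension $n\ge3$. It is a variant of the bipartite flow construction in [4, Example 4.5], which originates in [7].

**Theorem 5.3:** *For all $n\ge1$ and $k\ge2$ there is a discrete 2-convex function $f$ on $\mathbb Z^n$ such that $\hat x=\mathbf 0$ satisfies* (1.1) *and the unique minimizer $x^*$ of $f$ satisfies*

$$\|x^*\|_\infty=\lfloor (n+1)^2/4\rfloor(k-1).$$

*Proof.* Put $p=\lfloor(n-1)/2\rfloor$ and $q=\lceil(n-1)/2\rceil$. Let $\mathcal M$ be the set of matrices with rows $0,\dots,p$, columns $0,\dots,q$, and entries in $\{0,\dots,k-1\}$. For $M\in\mathcal M$, let $T(M)\in\mathbb Z^n$ list the sum of all entries, the sums of rows $1,\dots,p$, and the sums of columns $1,\dots,q$, in this order. Define $f(z)=-z(1)$ on $T(\mathcal M)$ and $f(z)=+\infty$ elsewhere.

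Let $M,M'\in\mathcal M$. Regard $\frac12(M+M')$ as a circulation that passes from a source through the rows and the columns to a sink, and then returns to the source. By the integrality of circulations, there is an integer matrix $U$ whose entries, row sums, column sums, and total are obtained by rounding those of $\frac12(M+M')$ up or down. The matrix $V=M+M'-U$ has the opposite roundings, and $U,V\in\mathcal M$. Since $f$ is linear on its domain, $T(U)$ and $T(V)$ give (2.1) with equality for the pair $T(M),T(M')$. Thus $f$ is discrete 2-convex.

Suppose that $T(M)=kd$ for a nonzero $d\in\{0,\pm1\}^n$. Then the total of $M$ is $k$. All row and column sums, including those with index $0$, are multiples of $k$. Hence $M$ has only one nonzero row and one nonzero column. Their common entry is $k$, which is impossible. Therefore $\mathbf 0$ satisfies (1.1).

The unique minimizer comes from the matrix with all entries equal to $k-1$. Its largest component is $(p+1)(q+1)(k-1)=\lfloor(n+1)^2/4\rfloor(k-1)$. □

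Since $\lfloor(n+1)^2/4\rfloor=2^{n-1}$ for $n\le3$, we obtain the following.

**Corollary 5.4:** *For $n\le3$ and every $k\ge2$, the best possible proximity bound under* (1.1) *is $2^{n-1}(k-1)$, both for discrete 2-convex functions and for integrally convex functions.*

The cases $n\le2$ were known [4]. The exact value $4(k-1)$ for $n=3$ appears to be new.

## 6. Concluding Remarks

The hereditary property is not needed for a single exponential proximity bound or for the relaxed parallelogram inequality (4.7). Its effect is to reduce the number of directions in that inequality from at most $2^{n-1}$ to at most $n$. A bounded number of rigid blocks already keeps this number polynomial.

The scalability theorem of [2] has no similar extension, as the counterexample in [4, Example 3.1] suggests. In Theorem 5.3 with $n\ge3$, take a matrix whose only nonzero entries form the block

$$\begin{pmatrix}1&k-1\\k-1&1\end{pmatrix}.$$

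It gives a point of $(k\mathbb Z)^n$ with value $-2k$. Thus $\mathbf 0$ is a local but not a global minimizer of $f^k$, and $f^k$ is not integrally convex.

For $n\ge4$ the bounds in Theorems 5.1 and 5.3 do not match, and we do not claim that the coefficient $2^{n-1}$ is optimal in those dimensions.
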